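\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oa}{\overline a}
\newcommand{\La}{\mathcal{L}_a}
\newcommand{\Ch}{\mathsf{T}}

\title{SIR Epidemics With Small ICU Capacity: A Sharp Exponential Lower Bound on the Degree of Dual LP Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the degree that polynomial dual linear programming methods need for an SIR epidemic with a small ICU capacity $i^*$. The running cost is $\lambda(s)a+\mu(s)\mathbf 1_{i>0}$, where $a$ is the confinement level, the weights are continuous, non-negative and non-decreasing, and $\mu$ vanishes after herd immunity. The epidemic starts at capacity, before herd immunity, at a state where strict confinement makes infections decrease. No terminal constraint is imposed. For a discount rate proportional to $i^*$, the value is of order $1/i^*$, whereas subsolutions of degree $d$ certify only $O(\log(d/i^*))$. Certifying a fixed fraction $\alpha\in(0,1)$ of the value takes degree $\exp((\kappa_\alpha+o(1))/i^*)$. The constant $\kappa_\alpha>0$ comes from an explicit optimal stopping problem, in which the disease counts as extinct at prevalence $i^*/d^2$. For polynomial costs $\lambda(s)a$, sum-of-squares certificates attain this exponent. For the same costs, adding the single variable $(i/i^*)^{i^*}$ reduces the degree to a bound independent of the small capacity.
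\end{abstract}

\section{Introduction}

This paper concerns an SIR epidemic whose contact rate can be lowered by confinement, and whose proportion of infected individuals must stay below a level $i^*$ set by the capacity of intensive care units (ICU). For a cost proportional to the confinement, it is optimal to act only when the constraint requires it; see \cite{MSW,AFG}. Freddi, Goreac, Li and Xu \cite{FGLX} study this \textit{greedy} policy for state-dependent costs. In order to treat more general and possibly discontinuous costs, they also propose a dual linear programming (LP) algorithm, built on occupation measures (cf.\ \cite{GQ,LHPT}), polynomial test functions and Putinar's theorem \cite{Putinar}. They leave its analysis open. We ask which degree it needs in order to recover the value up to a fixed factor.

General convergence rates for such hierarchies concern a fixed problem, as the degree $d$ tends to infinity. The rate $O(1/\log\log d)$ of \cite{KHJ} was improved in \cite{STL} to $O(1/\log d)$, and to a power of $d$ under further assumptions. For static polynomial optimization, optimal polynomial rates have been announced in \cite{BGH}, and \cite{HLM} gives a family whose order of exactness diverges with a parameter. These results do not say how the degree depends on the capacity.

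In the first part of the paper we show that this dependence is exponential. The costs and the initial state are those of Assumption \ref{Ass}. The discount is proportional to $i^*$; for pure confinement costs we also treat the undiscounted value. The value is of order $1/i^*$, but no subsolution of degree $d$ certifies more than $O(\log(d/i^*))$ (Theorem \ref{ThUpper}). Only the degree in the variable $i$ matters: the dependence on time and on the susceptibles may be arbitrary. The estimate is explicit. In Example \ref{Exp}, where $i^*=10^{-3}$, certifying $90\%$ of the value takes a degree above $10^{11}$.

The reason is that a subsolution must be non-positive on the disease-free line $i=0$, and a polynomial of degree $d$ cannot separate this line from the level $i^*/d^2$. Strict confinement reaches that level in a time of order $\log d$. The dual problem therefore credits the planner with an eradication which the dynamics do not allow. This spoils the bound even though the greedy trajectory stays at full capacity until herd immunity.

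In the second part we prove that this accounts for the whole error, to leading order. When $i^*\log d$ tends to a positive constant, the rescaled dual values converge to the value of an optimal stopping problem (Theorem \ref{ThMain}). This gives the exact exponent of the required degree (Corollary \ref{Cor}). The proof also suggests a remedy: for polynomial costs, one additional variable makes a bounded degree sufficient (Theorem \ref{ThLift}).

The closest earlier results that we know concern uncontrolled systems. Fantuzzi, Goluskin, Huang and Chernyshenko \cite{FGHC} observed that an unstable equilibrium spoils polynomial bounds of fixed degree on stationary averages under weak noise, and they used logarithmic test functions to overcome this. Our remedy is of the same kind. Zhao, Zhao and Gan \cite{ZZG} combine reachability with zero counting to show that polynomial Lyapunov functions may need a degree exponential in the Lipschitz-to-decay ratio. Their systems are constructed for the purpose and have dimension at least eight, and the constant in the exponent is not identified. Here the system is the standard planar one, and we obtain both the constant and the limiting value at every exponential scale of the degree. The role of extremely small prevalences in deterministic models is Mollison's ``atto-fox'' effect \cite{Mollison}.

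Section \ref{S2} introduces the control problem and the dual values. Section \ref{S3} proves the obstruction, Section \ref{S4} its sharpness, and Section \ref{S5} the remedy. The Appendix contains a degree bound for Putinar's theorem and a duality argument.

We write $\R_+=[0,\infty)$, $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The space $\R_d[\,\cdot\,]$ consists of the polynomials of total degree at most $d\geq1$, and $\Ch_d$ is the Chebyshev polynomial of the first kind. For the classical inequalities of Chebyshev and Markov we refer to \cite{BE}.

\section{Controlled SIR systems and their dual bounds}\label{S2}

\subsection{The dynamics}
From now on the capacity is denoted by $\eps:=i^*\in(0,1)$. Given $\beta,\gamma>0$, $\oa\in(0,1)$ and a Borel control $a$ with values in $[0,\oa]$, the state $x=(s,i)$ solves
\begin{equation}\label{SIR}
\dot s=-\beta(1-a)si,\qquad \frac{di}{dt}=r(s,a)\,i,\qquad\text{where } r(s,a):=\beta(1-a)s-\gamma .
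\end{equation}
We set
\[
\rho:=\frac\gamma\beta,\qquad \overline\rho:=\frac{\gamma}{\beta(1-\oa)},\qquad \nu(s):=-r(s,\oa)=\gamma\Big(1-\frac{s}{\overline\rho}\Big).
\]
Thus $\rho$ is the herd immunity threshold, and $\nu(s)$ is the rate at which infections decay under strict confinement.

\subsection{The control problem}
\begin{assumption}\label{Ass}
The following conditions are in force throughout, and $\beta,\gamma,\oa,s_0,S,\lambda,\mu$ do not depend on $\eps$.
\begin{itemize}
\item[i.] The initial state is $x_0=(s_0,\eps)$ with $\rho<s_0<\overline\rho$. The state space is $K=[0,S]\times[0,\eps]$ for some $S\geq s_0$.
\item[ii.] The running cost is $l(s,i,a)=\lambda(s)a+\mu(s)\mathbf 1_{i>0}$, where $\lambda,\mu:[0,S]\to\R_+$ are continuous and non-decreasing, $\mu=0$ on $[0,\rho]$, and $\lambda+\mu>0$ on $(\rho,S]$.
\end{itemize}
By the \emph{polynomial case} we mean that, in addition, $\mu=0$ and $\lambda$ is a polynomial.
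\end{assumption}

The choice $S=\overline\rho$ gives the box used in \cite[Section 4.2]{FGLX}. For $\mu=0$ one gets confinement costs of the type studied in Section 3 of that paper. For $\lambda=0$ one gets control-independent, lower semicontinuous costs, as in its Section 4; these penalize the duration of the epidemic.

\begin{problem}
For $q\geq0$ and $x\in K$, find the infimum $V_q(x)$ of $\int_0^\infty e^{-qt}l(s(t),i(t),a(t))\,dt$ over the trajectories of \eqref{SIR} which start at $x$ and stay in $K$.
\end{problem}

We will use the notation
\[
\ell(s,a):=\lambda(s)a+\mu(s),\qquad c(s):=\ell\big(s,(1-\rho/s)^+\big),\qquad m(s):=\ell(s,\oa),
\]
with $c(0):=0$. On $[0,s_0]$ the functions $c$ and $m$ are continuous and non-decreasing, and $c\leq m$. Moreover, $c=0$ on $[0,\rho]$.

For $s\leq s_0$, the greedy policy applies $a=1-\rho/s$ when $i=\eps$ and $s>\rho$, and $a=0$ otherwise. While it acts, $i$ is constant and $\dot s=-\gamma\eps$. Hence, for $q=\theta\eps$ and $s\in[\rho,s_0]$, its cost from $(s,\eps)$ is $w_\theta(s)/\eps$, where
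\begin{equation}\label{w}
w_\theta(s):=\int_0^{(s-\rho)/\gamma}e^{-\theta\tau}c(s-\gamma\tau)\,d\tau=\frac1\gamma\int_\rho^se^{-\theta(s-\sigma)/\gamma}c(\sigma)\,d\sigma .
\end{equation}
The same policy shows that $V_q\leq M$ on $[0,s_0]\times[0,\eps]$, where one may take
\begin{equation}\label{M}
M=m(s_0)/q\quad\text{if }q>0,\qquad\text{or}\qquad M=w_0(s_0)/\eps\quad\text{if }\mu=0\text{ and }q\geq0.
\end{equation}

\subsection{Three dual values}
For a polynomial $p(s,i)$, we define
\[
\La p:=-\beta(1-a)si\,\partial_sp+r(s,a)\,i\,\partial_ip,\qquad R[p]:=l+\La p-qp .
\]
The truncated quadratic module $Q_N$ consists of the polynomials
\[
\Sigma_0+\Sigma_1\,s(S-s)+\Sigma_2\,i(\eps-i)+\Sigma_3\,a(\oa-a),
\]
in which the $\Sigma_j$ are sums of squares in $\R[s,i,a]$ and each term has degree at most $N$.

\begin{definition}\label{Def}
\begin{enumerate}
\item For $q>0$, $\Lambda_d$ is the supremum of $p(x_0)$ over the $p\in\R_d[s,i]$ with $R[p]\geq0$ on $K\times[0,\oa]$.
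\item For $q>0$ and in the polynomial case, $\Lambda_d^-$ is the supremum of $p(x_0)$ over the $p\in\R_d[s,i]$ with $R[p]\in Q_{d+2}$.
\item For $q\geq0$, $\Lambda_d^+$ is the supremum of $f(0,x_0)$ over the functions $f:\R_+\times K\to\R$ with the following properties. Each $f(t,s,\cdot)$ belongs to $\R_d[i]$, one has $\limsup_{t\to\infty}e^{-qt}\sup_Kf(t,\cdot)\leq0$, and
\begin{equation}\label{sub}
e^{-qt_1}f(t_1,x(t_1))\leq\int_{t_1}^{t_2}e^{-qt}l(x(t),a(t))\,dt+e^{-qt_2}f(t_2,x(t_2))
\end{equation}
for all $0\leq t_1\leq t_2$ and all trajectories staying in $K$ on $[t_1,t_2]$.
\end{enumerate}
\end{definition}

Letting $t_2\to\infty$ in \eqref{sub} gives
\begin{equation}\label{fV}
f(t,x)\leq V_q(x)\qquad\text{for all }t\geq0,\ x\in K.
\end{equation}
Integration along trajectories shows that $R[p]\geq0$ implies \eqref{sub}. Consequently, whenever these values are defined,
\[
\Lambda_d^-\leq\Lambda_d\leq\Lambda_d^+\leq V_q(x_0)\leq V_0(x_0).
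\]

\begin{remark}
1. The value $\Lambda_d^-$ corresponds to the backward step of \cite{FGLX} at $x_0$, divided by $q$. We use the sign of the first dual formula of that paper, which is the one producing lower bounds. Further requirements on $p$, or the replacement of $l$ by a polynomial minorant, can only decrease the dual values.

2. No regularity in $(t,s)$ is required for $\Lambda_d^+$. In particular, it covers the finite-horizon subsolutions of \cite{LHPT} with a free endpoint and no terminal cost. These are non-positive at the final time, and one extends them by zero.
\end{remark}

\section{A logarithmic ceiling for polynomial subsolutions}\label{S3}

\subsection{Polynomials on reachable segments}
The first lemma quantifies the resolution of a polynomial near $i=0$. It needs only an upper bound on the polynomial, which is all that \eqref{fV} provides.

\begin{lemma}\label{LemCheb}
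Let $\delta\in(0,1)$, $M>0$ and $P\in\R_d[y]$. If $P(0)\leq0$ and $P\leq M$ on $[\delta,1]$, then $\min_{[\delta,1]}P\leq Md^2\delta$.
\end{lemma}
\begin{proof}
Let $b$ be the minimum. We may assume $b>0$. Then $P$ is not constant, so $b<M$. The polynomial $(M+b-2P)/(M-b)$ has modulus at most $1$ on $[\delta,1]$. Writing $\sqrt\delta=\tanh\tau$ and applying Chebyshev's inequality at $y=0$, we get
\[
\frac{M+b}{M-b}\leq\Ch_d\Big(\frac{1+\delta}{1-\delta}\Big)=\cosh(2d\tau).
\]
Hence $b/M\leq\tanh^2(d\tau)\leq d^2\tanh^2\tau=d^2\delta$.
\end{proof}

We do not know where this minimum is attained. We must therefore be able to reach a whole vertical segment, and to reach all its points at the same time. For $\sigma\in(\rho,s_0]$ and $\delta\in(0,1)$, put
\begin{equation}\label{BT}
g:=\frac{\beta\sigma-\gamma}{2},\qquad B:=\frac1{\nu(\sigma)}+\frac1g,\qquad T:=B+\frac1\gamma+\frac{\log(1/\delta)}{\nu(\sigma)},\qquad\sigma':=\sigma-\eps\gamma B.
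\end{equation}

\begin{lemma}\label{LemReach}
Assume $\eps\beta\gamma B\leq g$. For every $y\in[\delta,1]$, some trajectory goes from $(\sigma,\eps)$ to $(\sigma',\eps y)$ in time exactly $T$, while staying in $[\sigma',\sigma]\times(0,\eps]$.
\end{lemma}
\begin{proof}
Write $\nu=\nu(\sigma)$ and consider, on $[0,T]$,
\[
\psi_-(t):=\max\{-\nu t,\ \log y-g(T-t)\},\qquad\psi_+(t):=\min\{0,\ \log y+\nu(T-t)\}.
\]
Both functions are non-positive and have slopes in $[-\nu,g]$. Since $\nu T\geq\log(1/y)$, both go from $0$ to $\log y$. Furthermore,
\[
\int_0^Te^{\psi_-}dt\leq\frac1\nu+\frac1g=B,\qquad\int_0^Te^{\psi_+}dt\geq T-\frac{\log(1/y)}\nu\geq B+\frac1\gamma .
\]
By continuity, some convex combination $\psi$ of $\psi_-$ and $\psi_+$ satisfies $\int_0^Te^\psi dt=B+(1-y)/\gamma$. Define
\[
i(t):=\eps e^{\psi(t)},\qquad s(t):=\sigma+\eps-i(t)-\gamma\int_0^ti(t')\,dt'.
\]
This path has the required endpoints. As $\nu\leq\gamma$, we have $\dot s=-(\dot\psi+\gamma)i\leq0$, so $s(t)\in[\sigma',\sigma]$. The assumption gives $\beta\sigma'-\gamma\geq g$, and thus, almost everywhere,
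\[
r(s(t),\oa)\leq-\nu\leq\dot\psi(t)\leq g\leq r(s(t),0).
\]
The equation $r(s(t),a(t))=\dot\psi(t)$ therefore defines a control with values in $[0,\oa]$, for which the path solves \eqref{SIR}.
\end{proof}

\subsection{The main estimate}
\begin{theorem}\label{ThUpper}
Let $q\geq0$, and let $M>0$ bound $V_q$ on $[0,s_0]\times[0,\eps]$. Let $\sigma\in(\rho,s_0]$ and $\delta\in(0,1)$, and assume $\eps\beta\gamma B\leq g$, with the notation \eqref{BT}. Then, with $t_\sigma:=(s_0-\sigma)/(\gamma\eps)$,
\begin{equation}\label{upper}
\Lambda_d^+\leq\int_0^{t_\sigma}e^{-qt}c(s_0-\gamma\eps t)\,dt+m(\sigma)\int_{t_\sigma}^{t_\sigma+T}e^{-qt}\,dt+Md^2\delta .
\end{equation}
In particular, there are $C,\eps_0>0$, independent of $d$, $q$ and $M$, such that
\begin{equation}\label{log}
\Lambda_d^+\leq C\big(\log d+\log(2+M)\big)\qquad\text{for all }\eps\leq\eps_0.
\end{equation}
\end{theorem}
\begin{proof}
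Let $f$ be as in Definition \ref{Def}, item 3, and set $P(y):=f(t_\sigma+T,\sigma',\eps y)$. The point $(\sigma',0)$ is an equilibrium at which $a=0$ costs nothing. By \eqref{fV}, it follows that $P(0)\leq0$ and that $P\leq M$ on $[0,1]$. Lemma \ref{LemCheb} gives $y\in[\delta,1]$ with $P(y)\leq Md^2\delta$.

Follow the greedy trajectory from $x_0$ to $(\sigma,\eps)$, which takes the time $t_\sigma$. Then go to $(\sigma',\eps y)$ by Lemma \ref{LemReach}, at a running cost of at most $m(\sigma)$. Inequality \eqref{sub} on $[0,t_\sigma+T]$ yields \eqref{upper}. For \eqref{log}, take $\sigma=s_0$ and $\delta=d^{-2}(2+M)^{-1}$.
\end{proof}

By \eqref{M}, the right-hand side of \eqref{log} is $O(\log(d/\eps))$ when $q=\theta\eps$ with $\theta>0$ fixed. When $\mu=0$, the same is true uniformly in $q\geq0$.

\begin{example}\label{Exp}
Let $l=a$. The greedy policy is then optimal for $q=0$ (cf.\ \cite{MSW,AFG}), so that
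\[
V_0(x_0)=\frac{w_0(s_0)}\eps=\frac{s_0-\rho-\rho\log(s_0/\rho)}{\gamma\eps}.
\]
Here is a direct check. A control of finite cost must reach $s=\rho$. Otherwise $\frac d{dt}\log i\geq-\beta s_0a$ would keep $i$ away from zero, although $\gamma\int_0^\infty i\,dt\leq s_0+\eps$. It remains to integrate $\frac d{dt}(s+i-\rho\log s)=-\gamma ai\geq-\gamma\eps a$ up to that time.

Take $\beta=1/3$ and $\gamma=1/14$, as in \cite[Example 1]{FGLX}, together with $\oa=3/4$, $s_0=0.6$ and $\eps=10^{-3}$. Then $2311<V_0(x_0)<2312$. For $\sigma=s_0$ one has $\nu(\sigma)=3/140$ and $g=9/140$. With $M=2312$ and $\delta=35/(Md^2)$, estimate \eqref{upper} gives
\[
\Lambda_d^+\leq239+70\log d\qquad\text{for every }q\geq0.
\]
Whatever the discount, degree $100$ certifies less than a quarter of $V_0(x_0)$, and certifying $90\%$ of it requires $d>2\cdot10^{11}$. The effect is one of small capacities: for the value $i^*=0.056$ used in \cite{FGLX}, this estimate gives no information.
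\end{example}

\begin{remark}
1. The proof of \eqref{log} uses only that $l$ is bounded and non-negative, with $l(s,0,0)=0$. For $q>0$ it thus applies to every such Borel cost, for instance to $a^2$, with $M=\sup l/q$.

2. The absence of a terminal constraint matters. If reaching herd immunity is made compulsory, subsolutions need not be non-positive on the whole line $i=0$, and the argument does not apply.
\end{remark}

\subsection{The two-stage algorithm}
The algorithm of \cite{FGLX} collects subsolutions in a family $\Pi$ and combines them with a forward step over a horizon $H>0$. In our normalization, this step computes
\begin{equation}\label{forward}
\Gamma:=\inf\Big\{\langle l,\pi_1\rangle+e^{-qH}\sup_{p\in\Pi}\langle p,\pi_2\rangle\Big\}.
\end{equation}
Here $\pi_1$ is a finite non-negative measure on $K\times[0,\oa]$, $\pi_2$ is a probability measure on $K$, and
\[
e^{-qH}\langle f,\pi_2\rangle-f(x_0)=\langle\La f-qf,\pi_1\rangle\qquad\text{for all }f\in\R_d[s,i].
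\]
Neither more iterations nor a longer horizon can overcome the obstruction.

\begin{proposition}\label{PropForward}
Let $q,H>0$, and let $\Pi$ be any non-empty family of polynomials feasible for $\Lambda_d$. Then $\Gamma\leq\Lambda_d$.
\end{proposition}

The proof is given in Appendix \ref{A2}. It uses only the Dirac mass at $x_0$ for $\pi_2$. The conclusion therefore persists when $\pi_2$ is restricted to the states reachable before time $H$, as is suggested in \cite{FGLX}.

\section{The exact degree}\label{S4}

\subsection{An optimal stopping problem}
For $\theta,\kappa\geq0$ and $s\in[\rho,s_0]$, define
\begin{equation}\label{U}
\begin{split}
G_{\theta,\kappa}(s)&:=m(s)\int_0^{2\kappa/\nu(s)}e^{-\theta\tau}\,d\tau,\\
U_{\theta,\kappa}(s)&:=w_\theta(s)-\max_{\rho\leq\sigma\leq s}e^{-\theta(s-\sigma)/\gamma}\big(w_\theta(\sigma)-G_{\theta,\kappa}(\sigma)\big)^+.
\end{split}
\end{equation}
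In the slow time $\tau=\eps t$, the quantity $G_{\theta,\kappa}$ is the price of a strict confinement which divides the prevalence by $e^{2\kappa/\eps}$, with $s$ frozen. The function $U_{\theta,\kappa}$ is the value for a planner who follows the greedy policy but may stop at any $\sigma$ by paying this price.

The number $U_{\theta,\kappa}(s_0)$ depends continuously on $(\theta,\kappa)$ and vanishes for $\kappa=0$. Since $m>0$ on $(\rho,s_0]$, it is strictly increasing in $\kappa$ as long as it is less than $w_\theta(s_0)$. Since $c\leq m$ and $\nu\leq\gamma$, the first formula in \eqref{w} gives
\begin{equation}\label{sat}
U_{\theta,\kappa}(s_0)=w_\theta(s_0)>0\qquad\text{whenever }2\kappa\geq s_0-\rho.
\end{equation}

\subsection{A subsolution of the limit problem}
We will use the variables $y=i/\eps$ and $z\approx\eps\log(1/y)$. As $\eps\to0$, the curve relating them approaches the set $\{yz=0\}$. For functions $u(s,z)$ and $k(s)$, let
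\[
E[u,k](s,y,z,a):=\ell(s,a)+r(s,a)\big(yk-\partial_zu\big)-\gamma y\,\partial_su-\theta u .
\]
This will be the leading term of the residual of $\eps^{-1}u(s+i,z)+yk(s+i)$.

\begin{lemma}\label{LemSub}
Let $\theta,\kappa,\eta>0$ and $Z:=2\kappa$. There exist $u\in C^1([0,S]\times\R_+)$ and $k\in C([0,S])$ such that
\begin{itemize}
\item[(i)] $u(s_0,0)\geq U_{\theta,\kappa}(s_0)-\eta$;
\item[(ii)] for $z\geq Z$, the function $u$ is negative and independent of $z$;
\item[(iii)] $E[u,k]>0$ at all points of $[0,S]\times[0,1]\times\R_+\times[0,\oa]$ with $yz=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $U=U_{\theta,\kappa}$. On $[\rho,s_0]$ we have $0\leq U\leq w_\theta\wedge G_{\theta,\kappa}$ and $\theta w_\theta\leq c$. Extend $U$ to $\R$ by $0$ on the left of $\rho$ and by $U(s_0)$ on the right of $s_0$. Let $\overline c$ be the analogous extension of $c$. Both functions are uniformly continuous, and
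\begin{equation}\label{Uineq}
\theta U\leq\overline c,\qquad\gamma U'+\theta U\leq\overline c\quad\text{in the sense of distributions}.
\end{equation}
Indeed, the continuous function $e^{\theta s/\gamma}U(s)-\frac1\gamma\int_\rho^se^{\theta\sigma/\gamma}\overline c(\sigma)\,d\sigma$ is non-increasing. It is zero for $s\leq\rho$, it is the opposite of a running maximum on $[\rho,s_0]$, and its derivative is non-positive for $s>s_0$. We now fix a small $h>0$.

\smallskip\noindent\textit{Step 1: low prevalence.} With $m$ and $\nu$ evaluated at $s\wedge s_0$, put
\[
\phi(s,z):=\frac1\theta\Big(m-\big(m-\theta U(s)\big)e^{\theta z/\nu}\Big).
\]
Then $\phi(s,0)=U(s)$ and $-\partial_z\phi=(m-\theta\phi)/\nu\geq0$. Hence $\phi\leq0$ for $s\leq\rho$. Since $U\leq G_{\theta,\kappa}$ on $[\rho,s_0]$, we also have $\phi\leq0$ for $z\geq Z$. We claim that
\begin{equation}\label{phi}
\ell-r\,\partial_z\phi-\theta\phi\geq0\qquad\text{for }s>\rho,\ z\geq0,\ a\in[0,\oa].
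\end{equation}
For $s\leq s_0$, the left-hand side is affine in $a$ and vanishes at $\oa$. At $a=1-\rho/s<\oa$ it equals $c-\theta\phi\geq c-\theta U\geq0$. It is therefore non-negative for every $a\leq\oa$. The case $s>s_0$ follows because $\ell$ and $r$ are non-decreasing in $s$.

Let $\chi(t):=\int_0^{t^+}(1\wedge\frac{t'}h)\,dt'$. This is a convex $C^1$ function with $0\leq\chi'\leq1$, $\chi(t)\leq t\chi'(t)$ and $0\leq t^+-\chi(t)\leq h$. The function $u_0:=\chi(\phi)$ vanishes for $z\geq Z$ and for $s\leq\rho$, and $\partial_zu_0$ is continuous. By \eqref{phi}, everywhere,
\begin{equation}\label{low}
\ell-r\,\partial_zu_0-\theta u_0=\chi'(\phi)\big(\ell-r\,\partial_z\phi-\theta\phi\big)+\big(1-\chi'(\phi)\big)\ell+\theta\big(\phi\chi'(\phi)-\chi(\phi)\big)\geq0.
\end{equation}

\noindent\textit{Step 2: full capacity.} Let $\xi:=1\wedge(\overline c/h)$. Define a continuous function by $v_0:=0$ on $[0,\rho]$ and
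\[
v_0(s):=\xi(s)\,\frac{\lambda(s\wedge s_0)}{\beta\,(s\wedge s_0)}\qquad\text{for }s>\rho.
\]
On $(\rho,s_0]$ one has $\ell+r\lambda/(\beta s)=c$, so that $\ell+rv_0=\xi c+(1-\xi)\ell\geq c-h$. Using monotonicity in $s$ once more for $s>s_0$, we obtain
\begin{equation}\label{high}
\ell+rv_0\geq\overline c-h\qquad\text{on }[0,S]\times[0,\oa].
\end{equation}

\noindent\textit{Step 3: smoothing.} Mollifying \eqref{Uineq} gives a smooth $\widetilde U$ with $|\widetilde U-U|\leq h$ and $\gamma\widetilde U'+\theta\widetilde U\leq\overline c+h$. Choose a $C^1$ function $v(s,z)$ which vanishes for $z\geq Z$ and satisfies $|v+\partial_zu_0|\leq h$. For a constant $C$, set
\[
u(s,z):=\widetilde U(s)-\int_0^zv(s,z')\,dz'-Ch,\qquad k(s):=v_0(s)-v(s,0).
\]
Then $|u+Ch-u_0|\leq(2+Z)h$. From \eqref{low} and \eqref{high} we get
\begin{align*}
E[u,k](s,0,z,a)&=\ell+rv-\theta u\geq\big(\theta C-\max|r|-\theta(2+Z)\big)h,\\
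E[u,k](s,1,0,a)&=\ell+rv_0-\gamma\widetilde U'-\theta\widetilde U+\theta Ch\geq(\theta C-2)h.
\end{align*}
Fix $C>2+Z$, independent of $h$, for which both bounds are positive. Then (ii) holds, and so does (iii), because $E[u,k]$ is affine in $y$. Finally, (i) holds as soon as $(C+1)h\leq\eta$.
\end{proof}

\subsection{The limit of the dual values}
\begin{theorem}\label{ThMain}
Under Assumption \ref{Ass}, let $\eps\to0$, and let $d=d(\eps)$ satisfy $\eps\log d\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item If $q=\theta\eps$ with $\theta>0$ fixed, then
\[
\eps V_q(x_0)\to w_\theta(s_0),\qquad\eps\Lambda_d\to U_{\theta,\kappa}(s_0),\qquad\eps\Lambda_d^+\to U_{\theta,\kappa}(s_0).
\]
In the polynomial case, $\eps\Lambda_d^-\to U_{\theta,\kappa}(s_0)$ as well.
\item If $\mu=0$, the same conclusions hold with $\theta=0$, provided that $V_q$ is replaced by $V_0$ and each dual value by its supremum over all $q>0$.
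\end{enumerate}
\end{theorem}
\begin{proof}
Steps 1 to 4 prove the first assertion.

\smallskip\noindent\textit{Step 1: the upper bound.} Fix $\sigma\in(\rho,s_0]$ and apply \eqref{upper} with $M=m(s_0)/q$ and $\delta=\eps/d^2$. Then $Md^2\delta$ is bounded and $\eps T\to2\kappa/\nu(\sigma)$. Therefore
\[
\limsup_{\eps\to0}\eps\Lambda_d^+\leq w_\theta(s_0)-e^{-\theta(s_0-\sigma)/\gamma}\big(w_\theta(\sigma)-G_{\theta,\kappa}(\sigma)\big).
\]
We also have $\eps\Lambda_d^+\leq\eps V_q(x_0)\leq w_\theta(s_0)$. Together these give $\limsup\eps\Lambda_d^+\leq U_{\theta,\kappa}(s_0)$.

\smallskip\noindent\textit{Step 2: a polynomial substitute for the logarithm.} Fix $0<\kappa_1<\kappa_2<\kappa$, let $n:=\lceil e^{\kappa_2/\eps}\rceil$, and consider the Fej\'er-type polynomial
\[
F_n(y):=\frac{1-\Ch_n(1-2y)}{2n^2y},\qquad\text{for which}\qquad F_n(\sin^2\varphi)=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^2.
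\]
We have $F_n(0)=1$ and $0\leq F_n(y)\leq1\wedge(n^2y)^{-1}$ on $(0,1]$. Hence
\[
z_n(y):=\eps\int_y^1\frac{1-F_n(t)}{t}\,dt
\]
is a polynomial of degree less than $n$. It is non-increasing on $[0,1]$, with $0\leq z_n(y)\leq\eps\log(1/y)$. Markov's inequality gives $1-F_n(t)\leq2n^2t$. Splitting the integral at $n^{-2}$, we find $z_n(0)\leq\eps(2+2\log n)$, which is at most $2\kappa$ for small $\eps$.

Let $y_*:=1/(\eps n^2)$, which tends to zero. For small $\eps$,
\begin{equation}\label{cases}
\begin{cases}
F_n(y)\leq\eps\ \text{ and }\ yz_n(y)\leq\eps,&\text{if }y_*\leq y\leq1,\\
z_n(y)\geq\eps(1-\eps)\log(\eps n^2)\geq2\kappa_1,&\text{if }0\leq y\leq y_*.
\end{cases}
\end{equation}

\noindent\textit{Step 3: the certificate.} Let $u,k$ be given by Lemma \ref{LemSub} for $\theta$, $\kappa_1$ and some $\eta>0$. Approximate $u$ in $C^1([0,S]\times[0,2\kappa])$ by a polynomial $\hat u$, and $k$ uniformly by a polynomial $\hat k$. By compactness we can arrange that $\hat u(s_0,0)\geq U_{\theta,\kappa_1}(s_0)-2\eta$ and that, for some $b>0$ and all $z\leq2\kappa$,
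\begin{equation}\label{margin}
E[\hat u,\hat k]\geq2b\quad\text{if }yz=0,\qquad-\theta\hat u-|r\,\partial_z\hat u|\geq2b\quad\text{if }z\geq2\kappa_1.
\end{equation}
None of $\hat u,\hat k,b$ depends on $\eps$. With $y=i/\eps$, define
\[
p(s,i):=\frac1\eps\,\hat u\big(s+i,z_n(y)\big)+y\,\hat k(s+i).
\]
This polynomial has degree $O(n)$, which is less than $d$ for small $\eps$, and $\eps p(x_0)\to\hat u(s_0,0)$. We have $\La(s+i)=-\eps\gamma y$, $\La y=ry$ and $\La z_n(y)=-\eps r(1-F_n(y))$. It follows that, uniformly on $K\times[0,\oa]$,
\begin{equation}\label{res}
R[p]=l+r\Big(y\hat k-\big(1-F_n(y)\big)\partial_z\hat u\Big)-\gamma y\,\partial_s\hat u-\theta\hat u+O(\eps),
\end{equation}
where $\hat u$ and its derivatives are evaluated at $(s,z_n(y))$, and $\hat k$ at $s$.

Suppose first that $y\geq y_*$. Then $l=\ell$, and \eqref{cases} gives $R[p]=E[\hat u,\hat k](s,y,z_n(y),a)+O(\eps)$. Moreover, $y\wedge z_n(y)\leq\sqrt\eps$. The first inequality in \eqref{margin} yields $R[p]\geq2b-O(\sqrt\eps)$.

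Suppose now that $y\leq y_*$. Then $z_n(y)\geq2\kappa_1$. Since $l\geq0$, the second inequality in \eqref{margin} yields $R[p]\geq2b-O(y_*+\eps)$.

Thus $R[p]\geq b$ on $K\times[0,\oa]$ for small $\eps$, and $p$ is feasible for $\Lambda_d$. By \eqref{res}, $R[p]$ is also bounded above independently of $\eps$. In the polynomial case it has degree $O(n)$, so Lemma \ref{LemSOS} of the Appendix, applied to $R[p]/b$, gives $R[p]\in Q_N$ with $N=O(n\log n)$. As $\kappa_2<\kappa$, we have $N\leq d$ for small $\eps$, and $p$ is feasible for $\Lambda_d^-$ too.

\smallskip\noindent\textit{Step 4: conclusion.} Letting $\eta\to0$ and $\kappa_1\uparrow\kappa$, we obtain $\liminf\eps\Lambda_d\geq U_{\theta,\kappa}(s_0)$, and likewise for $\Lambda_d^-$ in the polynomial case. With Step 1, this proves the limits of the dual values. Applying this to a sequence of degrees with $2\kappa\geq s_0-\rho$, and using \eqref{sat} and $\Lambda_d\leq V_q(x_0)\leq w_\theta(s_0)/\eps$, we get the limit of $\eps V_q(x_0)$.

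\smallskip\noindent\textit{Step 5: the second assertion.} In \eqref{upper}, bound the discount factors by $1$ and take $M=w_0(s_0)/\eps$ and $\delta=\eps/d^2$. The resulting estimate does not depend on $q$. As in Step 1, it gives $\limsup\eps\sup_{q>0}\Lambda_d^+\leq U_{0,\kappa}(s_0)$. Also, $\eps V_0(x_0)\leq w_0(s_0)$. The reverse inequalities follow from the first assertion by taking $q=\theta\eps$ and then letting $\theta\to0$.
\end{proof}

\begin{corollary}\label{Cor}
Let $\alpha\in(0,1)$. In either setting of Theorem \ref{ThMain}, and for any of the dual values considered there, let $d_\alpha(\eps)$ be the least degree at which the dual value reaches $\alpha$ times the true value. Then
\[
d_\alpha(\eps)=\exp\Big(\frac{\kappa_\alpha+o(1)}\eps\Big)\qquad\text{as }\eps\to0,
\]
where $\kappa_\alpha>0$ is the unique solution $\kappa$ of $U_{\theta,\kappa}(s_0)=\alpha w_\theta(s_0)$. In the undiscounted setting,
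\[
\kappa_\alpha=\sup_{\rho<\sigma\leq s_0}\frac{\nu(\sigma)}{2\oa\lambda(\sigma)}\Big(w_0(\sigma)-(1-\alpha)w_0(s_0)\Big).
\]
\end{corollary}
\begin{proof}
Existence, uniqueness and positivity of $\kappa_\alpha$ follow from the properties listed after \eqref{U}. By Theorem \ref{ThMain}, for small $\eps$ the degree $\lceil e^{\kappa/\eps}\rceil$ is sufficient if $\kappa>\kappa_\alpha$ and insufficient if $0<\kappa<\kappa_\alpha$. The dual values are non-decreasing in $d$, which gives the asymptotics. For the last formula, $U_{0,\kappa}(s_0)\geq\alpha w_0(s_0)$ holds if and only if $w_0(\sigma)-2\kappa\oa\lambda(\sigma)/\nu(\sigma)\leq(1-\alpha)w_0(s_0)$ for all $\sigma\in(\rho,s_0]$.
\end{proof}

\begin{remark}
For $l=a$ and no discount, \eqref{U} shows that the dual values are asymptotically exact if and only if
\[
\kappa\geq\frac1{2\oa}\max_{\rho\leq\sigma\leq s_0}\Big(1-\frac\sigma{\overline\rho}\Big)\Big(\sigma-\rho-\rho\log\frac\sigma\rho\Big).
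\]
Below this threshold, their limit is the cost of a policy which leaves the capacity line before herd immunity and stops paying at prevalence $\eps/d^2$.
\end{remark}

\section{One more variable removes the obstruction}\label{S5}

In the certificate of Theorem \ref{ThMain}, the high degree serves only to imitate a logarithm. This suggests supplying the missing function as a new state variable. We work in the polynomial case and set
\[
y:=i/\eps,\qquad\zeta:=y^\eps .
\]
The triple $(s,y,\zeta)$ starts at $(s_0,1,1)$ and again solves a polynomial system, whose generator is
\[
\widehat{\mathcal L}_aP:=-\eps\beta(1-a)sy\,\partial_sP+r(s,a)\big(y\,\partial_yP+\eps\zeta\,\partial_\zeta P\big).
\]
Of the relation between $y$ and $\zeta$ we retain only one consequence, namely
\[
y(1-\zeta)\leq\eps y\log(1/y)\leq\eps .
\]
Let $\widehat Q_N$ be the quadratic module, truncated at degree $N$, generated by
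\[
s(S-s),\qquad y(1-y),\qquad\zeta(1-\zeta),\qquad a(\oa-a),\qquad\eps-y(1-\zeta).
\]
For $q>0$, consider the semidefinite program
\[
\widehat\Lambda_d:=\sup\big\{P(s_0,1,1):\ P\in\R_d[s,y,\zeta],\ \ l+\widehat{\mathcal L}_aP-qP\in\widehat Q_{d+2}\big\}.
\]
The five generators are non-negative along every trajectory staying in $K$. Integration therefore gives $\widehat\Lambda_d\leq V_q(x_0)$.

\begin{theorem}\label{ThLift}
In the polynomial case, let $\theta>0$ and $\alpha\in(0,1)$. There is a degree $d$, independent of $\eps$, such that $\widehat\Lambda_d\geq\alpha V_q(x_0)$ for $q=\theta\eps$ and all sufficiently small $\eps$. If $\theta$ is small enough that $w_\theta(s_0)>\alpha w_0(s_0)$, then $d$ can be chosen so that $\widehat\Lambda_d\geq\alpha V_0(x_0)$ for all sufficiently small $\eps$.
\end{theorem}
\begin{proof}
Take $u,k$ from Lemma \ref{LemSub}, with $2\kappa=s_0-\rho$ and $\eta>0$. By (ii), the function $u(s,-\log\zeta)$ extends to a $C^1$ function on $[0,S]\times[0,1]$. Approximate it in $C^1$ by a polynomial $\hat u(s,\zeta)$, and $k$ uniformly by a polynomial $\hat k$. By (i), (iii) and \eqref{sat}, we can arrange that $\hat u(s_0,1)\geq w_\theta(s_0)-2\eta$ and that, for some $b>0$,
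\[
E_0:=\lambda(s)a+r\big(y\hat k+\zeta\,\partial_\zeta\hat u\big)-\gamma y\,\partial_s\hat u-\theta\hat u>b
\]
on the part of $[0,S]\times[0,1]^2\times[0,\oa]$ where $-y(1-\zeta)\geq0$.

Putinar's theorem \cite{Putinar} states that an Archimedean quadratic module contains every polynomial which is strictly positive on the set defined by its generators. The four box generators already make a module Archimedean. Hence
\[
E_0-b=A-\Sigma\,y(1-\zeta),
\]
where $A$ lies in the module of the box and $\Sigma$ is a sum of squares. Neither depends on $\eps$.

Let $P:=\eps^{-1}\hat u(s+\eps y,\zeta)+y\hat k(s+\eps y)$. Since $\widehat{\mathcal L}_a(s+\eps y)=-\eps\gamma y$, there is a fixed polynomial $E_1$ in $(s,y,\zeta,a,\eps)$ such that
\[
l+\widehat{\mathcal L}_aP-qP=E_0+\eps E_1=A+\Sigma\big(\eps-y(1-\zeta)\big)+\big[b+\eps(E_1-\Sigma)\big].
\]
The polynomial $\eps(E_1-\Sigma)$ has bounded degree and its coefficients tend to zero. By \eqref{GKV} below, for small $\eps$ the last bracket lies in the module of the box, with a bounded degree. Thus $P$ is feasible for $\widehat\Lambda_d$ for some fixed $d$, and $\liminf\eps\widehat\Lambda_d\geq w_\theta(s_0)-2\eta$. Since $\eps V_q(x_0)\leq w_\theta(s_0)$ and $\eps V_0(x_0)\leq w_0(s_0)$, both claims follow by choosing $\eta$ small.
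\end{proof}

\begin{remark}
The proof gives no numerical value for $d$. It shows that, at a fixed relative accuracy, the size of the semidefinite program need not grow as the capacity shrinks.
\end{remark}

\section{Appendix}

\subsection{A1: Putinar certificates of nearly linear degree}\label{A1}
The bound of \cite{BS} for Putinar's theorem on a box grows at least quadratically with the degree of the polynomial to be represented. This would change the constant in Corollary \ref{Cor}, so we prove a nearly linear bound. We truncate the Fourier series of a square root, an idea also used in \cite{BR}, and absorb the error as in \cite{GKV}.

For $F=\sum_jF_j\prod_e\Ch_{j_e}(X_e)$, let $\|F\|_{\rm cheb}:=\sum_j|F_j|$. By \cite[Corollary 9]{GKV}, in any number of variables,
\begin{equation}\label{GKV}
\|F\|_{\rm cheb}+F\ \text{ lies in the quadratic module generated by the }1-X_e^2,\text{ truncated at degree }2\deg F.
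\end{equation}
An affine change of each variable transfers this statement to any box.

\begin{lemma}\label{LemSOS}
For every $L\geq1$ there is a constant $C_L$, depending only on $L$, with the following property. If $D\geq2$, $F\in\R_D[s,i,a]$ and $1\leq F\leq L$ on $K\times[0,\oa]$, then $F\in Q_N$ for some $N\leq C_LD\log D$.
\end{lemma}
\begin{proof}
We may assume that the box is $[-1,1]^3$. Set
\[
f(\varphi):=F(\cos\varphi_1,\cos\varphi_2,\cos\varphi_3)-\tfrac12,\qquad h:=\frac1{8LD}.
\]
For $\varphi\in\R^3$ and $\psi\in[-h,h]^3$, the entire function $t\mapsto f(\varphi+t\psi)$ has exponential type at most $Dh$ and is bounded by $L$ on $\R$. By Bernstein's inequality \cite[Chapter 11]{Boas}, its $j$-th derivative is bounded on $\R$ by $L(Dh)^j$. Taylor's formula gives
\[
|f(\varphi+\sqrt{-1}\,\psi)-f(\varphi)|\leq L(e^{Dh}-1)\leq\tfrac14 .
\]
On this closed tube we therefore have $\operatorname{Re}f\geq1/4$ and $|f|\leq L$. The principal square root $\sqrt f$ is holomorphic near the tube, periodic, and even in each variable. Shifting contours shows that its Fourier coefficient of index $j\in\mathbb Z^3$ has modulus at most $\sqrt L\,e^{-h|j|_1}$.

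Let $f_J$ be the partial Fourier sum of $\sqrt f$ over $|j|_1\leq J$. By evenness, $f_J=P(\cos\varphi_1,\cos\varphi_2,\cos\varphi_3)$ for a real polynomial $P$ of degree at most $J$. Denote by $\|\cdot\|$ the sum of the moduli of the Fourier coefficients. This norm is submultiplicative, and it agrees with $\|\cdot\|_{\rm cheb}$ on polynomials in the cosines. Since $\sum_{j\in\mathbb Z}e^{-h|j|/2}\leq5/h$,
\[
\|F-\tfrac12-P^2\|_{\rm cheb}\leq\|\sqrt f-f_J\|\,\|\sqrt f+f_J\|\leq2L(5/h)^6e^{-hJ/2}.
\]
For $J:=\lceil\frac2h\log(4L(5/h)^6)\rceil\geq D$, this is at most $\frac12$. By \eqref{GKV}, $F-P^2\in Q_{4J}$, and hence $F\in Q_{4J}$. Finally, $4J\leq C_LD\log D$.
\end{proof}

\subsection{A2: the forward step}\label{A2}
\begin{proof}[Proof of Proposition \ref{PropForward}]
For every $f\in\R_d[s,i]$, the polynomial $f+q^{-1}\min R[f]$ is feasible for $\Lambda_d$. Thus
\[
\sup_{f\in\R_d[s,i]}\ \min_\pi\ \big\{qf(x_0)+\langle R[f],\pi\rangle\big\}\leq q\Lambda_d,
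\]
where $\pi$ runs over the convex, weak* compact set of probability measures on $K\times[0,\oa]$. The expression in braces is affine and lower semicontinuous in $\pi$, and affine and continuous in $f$. Sion's minimax theorem \cite{Sion} allows us to exchange the supremum and the minimum. So there is a $\pi$ for which the expression is at most $q\Lambda_d$ for all $f$. Its linear part in $f$ must then vanish, which means that
\[
\langle\La f-qf,\pi\rangle=-qf(x_0)\quad\text{for all }f\in\R_d[s,i],\qquad\langle l,\pi\rangle\leq q\Lambda_d .
\]
Take $\pi_1:=q^{-1}(1-e^{-qH})\pi$, and let $\pi_2$ be the Dirac mass at $x_0$. This pair is feasible in \eqref{forward}, and its cost is at most $(1-e^{-qH})\Lambda_d+e^{-qH}\Lambda_d=\Lambda_d$.
\end{proof}

\end{document}
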